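\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ceil}[1]{\left\lceil#1\right\rceil}

\begin{document}

\title{Gossip with Correlated Data and Short Packets: Near-Optimal Throughput in Undirected Oblivious Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network coded gossip lets each node decode correlated data in time proportional to its own conditional entropy, provided that coefficient headers are not counted. In an always connected dynamic network of $n$ nodes such a header has about $n$ entries. With $O(\log n)$-bit packets, the known distributed protocols are slower by a factor of almost $n$.

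We reduce this factor to $O(\log^3 n)$ for long data. The result holds in every undirected oblivious network model in which all cuts are crossed at rate $\alpha$. It uses shared randomness and packets of $O(\log(n/\alpha))$ bits, headers included. Degrees are unrestricted, and a sender does not know who will hear it. There is an additive start-up time, which is polynomial in $n/\alpha$ for i.i.d.\ models and exponential for arbitrary graph sequences.

We also prove that in acyclic networks of independent lossy links no code can avoid the cost of headers. For a two-hop network we determine the optimal time per sample up to a logarithmic factor for every joint distribution, and find that $s$-bit packets can lose a factor $\Omega(n/s)$.
\end{abstract}

\section{Introduction}

This paper studies how fast correlated data can be spread through a changing network when every bit of a packet is counted. Haeupler, Cohen, Avin and M\'edard~\cite{HCAM} showed that network coded gossip adapts to what each receiver already knows. With $l$ samples of the data $X$ and packets of $s$ bits, a node with side information $Y_v$ decodes after about $\frac1\alpha\cdot\frac ls H(X|Y_v)$ rounds, where $\alpha$ is the throughput of the network.

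Like most work on algebraic gossip, that analysis leaves out the header that lists the coefficients of a packet. The header grows with $l$. Coding in batches shortens it, but a batch must be long enough to pay for the time it takes to cross the network, and this can mean $n$ coefficients per packet. Nor can one simply protect each link with an erasure code and then route. A sender does not know its next neighbor, so a link that is rarely active delivers few of the packets meant for it. It is therefore unclear how much of the promised throughput is available to nodes, such as sensors, whose packets are short. We show that all but a polylogarithmic factor of it is available in undirected oblivious networks whose cuts are all crossed regularly, and that almost none of it may be available in one-way networks.

\subsection{Related Work}

{\em Gossip in Dynamic Networks:}\ Algebraic gossip~\cite{DMC} applies random linear network coding~\cite{Ho} to rumor spreading, and \cite{Hae} analyzes it in general networks. Kuhn, Lynch and Oshman~\cite{KLO} introduced the model in which the graph is connected in every round and otherwise arbitrary. Flooding takes $O(n)$ rounds per token there. Haeupler and Karger~\cite{HK} account for coding headers and obtain $O(n/\log n)$ rounds per token when tokens and packets have $\Theta(\log n)$ bits, even against an adaptive adversary. Dutta et al.~\cite{DPRSV} give faster schedules for a known graph sequence, and a fast protocol for tokens that are already well mixed. For an oblivious adversary, Augustine et al.~\cite{AALPR} reach $\tilde O(\sqrt n)$ amortized rounds per token with a central scheduler that may use each edge for a different token. We know of no published distributed protocol with logarithmic packets that beats $n/\mathrm{polylog}\,n$ rounds per token, however many tokens there are.

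\vspace{0.1cm}
{\em Erasure Networks:}\ Dana et al.~\cite{Dana} proved that multicast in acyclic broadcast erasure networks achieves the cut-set bound if the receivers are told all erasure locations. Free coding headers~\cite{Lun} can replace this information, and for unicast so can free acknowledgments~\cite{SH}. Bounds without it are studied in~\cite{KS}. Our converse follows the approach of Zhang~\cite{Zhang} and of Liu and \"Ozg\"ur~\cite{LO} for the relay channel. They show that the message of a relay cannot be informative unless it also reveals channel noise.

\subsection{Our Contributions}

Our main result, \Cref{thm:main}, recovers the stopping time of~\cite{HCAM} up to a factor $O(\log^3 n)$, with logarithmic packets and large $l$. It applies to undirected oblivious models, with $\alpha$ measured by the cut rate defined in \Cref{sec:models}. In particular, an always connected network chosen by an oblivious adversary supports broadcast in $O(\log^3 n)$ amortized rounds per token (\Cref{cor:klo}). The start-up time for such an adversary is exponential. This is thus a statement about capacity, and it does not improve the time needed for only $n$ tokens.

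The proof rests on a sampling theorem (\Cref{thm:sampling}). If each node draws $O(\alpha^{-1}\log^3 n)$ of its own neighborhoods, independently of all other nodes, the resulting digraph is very likely strongly connected. Nodes can therefore forward a token at unrelated times, and many tokens can travel at once.

\Cref{sec:oneway} treats acyclic networks, where only the cuts between sources and receivers are large. There we prove lower bounds for all codes and arbitrarily long blocks. The loss can be $\Omega(n/s)$ with side information, and $\Omega(n^{1/31}/s)$ with a single source and none.

\section{Network and Information Model}\label{sec:model}

\subsubsection{Network and Communication Model}
A set $V$ of $n\ge2$ nodes communicates in synchronous rounds. In round $t$ each node chooses one packet of $s$ bits, \emph{including any header}, without knowing the active edge set $E_t$. Node $v$ then receives the packet of $u$ whenever $(u,v)\in E_t$. It also learns who sent each packet, although only \Cref{sec:oneway} makes use of this. Memory and computation are unlimited, and the nodes share a random string. Logarithms are binary.

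\subsubsection{Source and Side Information}
The sources $X=(X_1,\ldots,X_k)$ and the side information $(Y_v)_{v\in V}$ have a known joint distribution on finite alphabets. Drawing $l$ independent samples gives vectors $x_i$ and $y_v$. A designated node holds $x_i$, and node $v$ holds $y_v$. To decode means to output $x=(x_1,\ldots,x_k)$.

\subsubsection{The Encoding and Decoding Schemes}
Our encoders send \emph{hashes}, that is, values of independent uniformly random functions taken from the shared string. The decoders rely on the usual typical sets.

\begin{lemma}[\cite{SW}]\label{lem:sw}
Let $(x,y)$ consist of $l$ i.i.d.\ samples of $(X,Y)$, and let $\delta>0$. There are lists $\mathcal L(y)$ of at most $2^{l(H(X|Y)+\delta/2)}$ vectors such that $\Pr[x\in\mathcal L(y)]\to1$ as $l\to\infty$. If $H(X|Y)=0$, one vector per list suffices.
\end{lemma}

By a union bound over the list, $y$ and $l(H(X|Y)+\delta)$ hash bits of $x$ determine $x$ with probability tending to one. Any such bits will do, as long as they are selected independently of the data and the hash functions.

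\section{Symmetric Oblivious Network Models}\label{sec:models}

A network model is \emph{oblivious} if the sequence $(E_t)$ is independent of the data and of the nodes' random choices. It is \emph{symmetric} if each $E_t$ is an undirected graph $G_t$. For a cut $\emptyset\ne S\subsetneq V$, let $\nu(G,S)$ be the size of a largest matching in $G$ between $S$ and $V\setminus S$.

\begin{definition}\label{def:rate}
A symmetric oblivious model has \emph{cut rate} $\alpha\in(0,1]$ with \emph{period} $T$ if, for every cut $S$ and every $t\ge0$,
\[
\E\Big[\sum_{r=t+1}^{t+T}\nu(G_r,S)\ \Big|\ G_1,\ldots,G_t\Big]\ge\alpha T .
\]
A distribution $\mu$ on graphs has cut rate $\alpha$ if $\E_{G\sim\mu}\,\nu(G,S)\ge\alpha$ for every cut $S$.
\end{definition}

Any fixed sequence of connected graphs has $\alpha=T=1$. If only the union of every $T$ consecutive graphs is connected, then $\alpha=1/T$. An i.i.d.\ model has cut rate $\alpha$ if each cut is crossed with probability at least $\alpha$.

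For uniform gossip with EXCHANGE, and for independently failing undirected links, a flooding throughput of $\alpha'$ in the sense of~\cite{HCAM} gives cut rate $1-e^{-\alpha'}$. To see this, let $Z$ count the active edges across a cut. With fault probability $1/q$, flooding is held at this cut for $t$ rounds with probability at least $q^{-t\E Z}$. Hence $\E Z\ge\alpha'$, and independence gives $\Pr[Z>0]\ge1-e^{-\E Z}$.

The next theorem is the property of symmetric models that our protocol needs.

\begin{theorem}\label{thm:sampling}
For all $n$ and $\alpha$ there is an integer $L=O(\alpha^{-1}\log^3n)$ with the following property. Let $\mu$ have cut rate $\alpha$. Let every node $u$ draw its own $L$ graphs from $\mu$, all draws being independent, and let $\cD$ be the digraph with an arc from $u$ to each neighbor of $u$ in these graphs. Then $\cD$ is strongly connected with probability at least $0.98$.
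\end{theorem}

For independent edges, results of this kind go back to Karger~\cite{Karger} and follow from counting small cuts. Here the arcs leaving a node may be arbitrarily correlated. For instance, a node may almost always have one neighbor and occasionally have $n-1$.

Symmetry is essential. Suppose that $n-2$ middle nodes always have an arc to $u$ and an arc from $v$, and that one random middle node $z$ also has the arcs $u\to z\to v$. Every such digraph is strongly connected. Yet with separate draws, $u$ reaches $v$ with probability at most $L^2/(n-2)$.

We prove the theorem by merging clusters of nodes, two at a time. The following lemma finds a pair to merge. Let $h=\Ceil{\log 2n}$, and let $\sigma$ be a stochastic matrix on at most $n$ states with entries at most $1/2$. Take $h$ layers of arcs, in each of which $(a,b)$ is open with probability $2\sigma(a,b)$, all independently. Let $R_j(a)$ be the set of endpoints of open paths from $a$ through layers $1,\ldots,j$. We say that $a$ \emph{meets} a sequence $(c_0,\ldots,c_j)$ if $c_i\in R_i(a)$ for some $i\le j$.

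\begin{lemma}\label{lem:meet}
There are states $a\ne b$ such that $a$ meets an independent $h$-step $\sigma$-walk from $b$ with probability at least $1/(2h)$, and the same holds with $a$ and $b$ exchanged.
\end{lemma}
\begin{proof}
Put
\begin{align*}
f_j&=\min_a 2^{-j}\E|R_j(a)|,\\
o_j(a,b)&=2^{-j}\E|R_j(a)\cap R_j(b)| .
\end{align*}
The set $R_{j+1}(c)$ is a union over the open first-layer arcs $(c,a)$. The sets in this union are jointly distributed as $(R_j(a))_a$ and are independent of the first layer. By inclusion and exclusion,
\[
2^{-j}\E|R_{j+1}(c)|\ge 2f_j-\sum_{\{a,b\}}4\sigma(c,a)\sigma(c,b)\,o_j(a,b),
\]
where the sum is over unordered pairs of distinct states. Its weights add up to at most $2$, so $f_{j+1}\ge f_j-\max_{a\ne b}o_j(a,b)$. Since $f_0=1$ and $f_h\le n2^{-h}\le1/2$, there are $j<h$ and $a\ne b$ with $o_j(a,b)\ge1/(2h)$.

Every element of $R_j(a)\cap R_j(b)$ is the end of an open path $\gamma=(b,c_1,\ldots,c_j)$ that $a$ meets. The event that $a$ meets a given $\gamma$ does not depend on the arcs of $\gamma$, because a path to the first meeting point uses none of them. Moreover, the probability that $\gamma$ is open is $2^j$ times the probability that the walk follows $\gamma$. Summing over $\gamma$ shows that $a$ meets the walk with probability at least $o_j(a,b)$. Finally, $o_j$ is symmetric in $a$ and $b$.
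\end{proof}

\begin{proof}[Proof of \Cref{thm:sampling}]
Let $r=\Ceil{4h\ln(200n)}$. We first draw the graphs in $3hr$ independent \emph{batches}. In one batch, each node $u$ draws a Poisson number of graphs with mean $\lambda=4/\alpha$. We call each draw a \emph{point} $(u,G)$. The points of a batch form a Poisson process, so counts in disjoint sets are independent.

Fix a partition of $V$ into at least two clusters and contract each cluster. We claim that there are clusters $a\ne b$, depending only on $\mu$ and the partition, such that $3h$ batches contain a path from $a$ to $b$ with probability at least $1/(4h)$, and likewise from $b$ to $a$.

For each cluster $a$ and graph $G$, fix a largest matching $F_a(G)$ between $a$ and $V\setminus a$. Let $w(a,b)$ be the expected number of its edges whose other end is in $b$, with $w(a,a)=0$. Then $w(a)=\sum_bw(a,b)\ge\alpha$, and we set $\sigma(a,b)=w(a,b)/w(a)$. A batch supplies arcs in two ways.
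\begin{itemize}
\item \emph{Forward.} A point $(u,G)$ with $u\in a$ matched by $F_a(G)$ into $b$ gives an arc $a\to b$. The number of such points is Poisson with mean $\lambda w(a,b)\ge4\sigma(a,b)$. These numbers are independent over all ordered pairs $(a,b)$.
\item \emph{Backward.} A point $(v,G)$ with $v\in b\neq a$ covered by $F_a(G)$ gives an arc $b\to a$, because $G$ is undirected. The number of such points is also Poisson with mean $\lambda w(a,b)$. For a fixed $a$, these numbers are independent over $b$.
\end{itemize}
If some $\sigma(a,b)$ exceeds $1/4$, one batch gives each of the two arcs with probability at least $1-1/e$, and the claim holds.

Otherwise, take $a$ and $b$ from \Cref{lem:meet}. Since $1-e^{-4z}\ge2z$ for $0\le z\le1/4$, the forward arcs of $h$ batches dominate the $h$ layers of that lemma. We use the other $2h$ batches to build a walk from $b$. When the walk is at $c$, it opens a new batch, picks a uniformly random backward point for $c$, and moves to the cluster of that point. If there is no such point, which has probability at most $e^{-4}$, it skips the batch. With unlimited batches this is exactly a $\sigma$-walk, and every cluster on it has a path \emph{to} $b$. Given the first $h$ steps, the expected number of skipped batches is less than $h/2$. So $2h$ batches suffice with conditional probability at least $1/2$. If $a$ meets the walk, then $a$ has a path to $b$. The other direction is the same, and the claim follows.

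Start from singletons and repeatedly merge the pair given by the claim. This sequence of $n-1$ merges does not depend on the draws. Each of the $2(n-1)$ required paths has $r$ independent chances to appear, so it is missing with probability at most $(1-\frac1{4h})^r\le\frac1{200n}$. With probability at least $0.99$ all of them are present. In that case, by induction on the merges, every cluster lies inside one strongly connected component. The last cluster is $V$.

Each node has drawn a Poisson number of graphs with mean $\Lambda=12hr/\alpha$. Put $L=\Ceil{2\Lambda}$. The probability that some node has drawn more than $L$ is at most $ne^{-\Lambda/3}\le0.01$.
\end{proof}

\section{Stopping Times with Short Packets}\label{sec:main}

We now state the two main results. In both, $C$ is an absolute constant, and the protocol needs to know nothing about the network beyond $n$, $\alpha$ and $T$.

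\begin{theorem}\label{thm:main}
Let $M$ be a symmetric oblivious model with cut rate $\alpha$ and period $T$, and let $s\ge C\log(n/\alpha)$. For every joint distribution of sources and side information, all $\eps,\delta>0$ and all sufficiently large $l$, there is a protocol in which each node $v$ decodes with probability at least $1-\eps$ after
\[
\frac{C\log^3n}{\alpha}\cdot\frac ls\big(H(X_1,\ldots,X_k|Y_v)+\delta\big)
\]
rounds.
\end{theorem}

Only the factor $C\log^3n$ can be improved for this class of models. On a path that is active with probability $\alpha$ in each round, an end node receives just $\alpha s$ bits per round on average.

\begin{theorem}\label{thm:delivery}
Let $M$ and $s$ be as in \Cref{thm:main}. There is a protocol in which one given node emits numbered tokens of $\Ceil{s/2}$ bits and the other nodes only forward them, with the following guarantee. For every starting round, every $g$ and every $\eps\in(0,1)$, with probability at least $1-\eps$ at least $g$ tokens reach all nodes, together with their numbers, within
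\[
\frac{C\log^3n}{\alpha}\,g+T_0\log(2/\eps)
\]
rounds. Which tokens arrive is independent of their contents. Here $T_0\le T\,2^{\poly(n/\alpha)}$. If $M$ is known to be i.i.d., then $T_0\le\poly(n/\alpha)$.
\end{theorem}

The protocol is a form of parsimonious flooding~\cite{BCF}: a node repeats each new token $L$ times and then drops it. In an i.i.d.\ model the token explores the digraph $\cD$ of \Cref{thm:sampling}. We first check that a steady stream of tokens does not overload any node. We then show that a random interleaving of the rounds makes an arbitrary graph sequence look i.i.d.

\begin{lemma}\label{lem:run}
Let $L$ be as in \Cref{thm:sampling}, $m=600n^6L$ and $B=4nmL$. There is a forwarding protocol with $B$ rounds, $nm$ tokens and headers of $\Ceil{\log nm}$ bits with the following property. If the graphs are i.i.d.\ from any $\mu$ with cut rate $\alpha$, then each token reaches all nodes with probability at least $0.96$.
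\end{lemma}
\begin{proof}
There are $2n$ phases of $2mL$ rounds, and each node has a list of tokens for each phase. The source puts $m$ new tokens on each of its first $n$ lists. Any other node that first receives a token in phase $i$ puts it on its list for phase $i+1$. During a phase, a node assigns $L$ rounds to each listed token by a uniformly random injection, and sends the token with its index in those rounds. A list of more than $2m$ tokens \emph{overflows}, and the node then stays silent.

For the analysis, let an overflowing node instead pick $L$ independent uniform rounds for each token and send everything. This modified process agrees with the protocol if no list overflows.

Fix two tokens. Together they are sent at most $2nL$ times. Given the past, two of these transmissions in the same phase fall in the same round with probability at most $1/(2mL)$. The probability that this ever happens is therefore at most $\theta=n^2L/m$. Transmissions in distinct rounds use independent graphs. Hence, except with probability $\theta$, the two tokens can be coupled with breadth-first searches in two independent copies of $\cD$. Under this coupling, a token released in phase $i_0$ is on the list of $u$ in phase $i_0+\mathrm{dist}(u)$, where the distance is taken from the source.

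Fix a node $u$ and a phase $i$. Let $I_a$ indicate that token $a$ is on the corresponding list, and let $p_a=\Pr[\mathrm{dist}(u)=i-i_0(a)]$. Each phase releases at most $m$ tokens, so $\sum_ap_a\le m$. The coupling gives $\E[(I_a-p_a)(I_b-p_b)]\le2\theta$ for $a\ne b$. By Markov's inequality applied to $(\sum_a(I_a-p_a))^2$, this list overflows with probability at most
\[
\frac{nm+2\theta n^2m^2}{m^2}\le\frac{3n^4L}{m}.
\]
There are $2n^2$ lists, so the probability of any overflow is at most $0.01$. By \Cref{thm:sampling}, a given token reaches all nodes with probability at least $0.98-\theta-0.01\ge0.96$.
\end{proof}

For a single channel, one can permute the time slots to make a fixed state sequence look random~\cite{Ahl}. In a network we must keep the rounds of a run in order, since a node cannot forward what it has not yet received. We therefore look for a time scale at which the graph statistics are nearly constant. Choosing the scale at random is an idea from selective prediction~\cite{Dru,QV}.

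Let $J=100Bn^2$ and let $\tau$ be a positive integer. An \emph{epoch} has $\tau B^J$ rounds. Pick $j\in\{1,\ldots,J\}$ uniformly. Cut the epoch into \emph{windows} of length $\tau B^j$, and cut each window into $B$ consecutive \emph{parts} of equal length. Number the rounds of each part cyclically, from an independent uniform starting point. A \emph{lane} consists of the $B$ rounds of a window that have the same number, taken in their order in time. The lanes partition the epoch. Let $\mu_W$ denote the empirical distribution of the graphs in an interval $W$.

\begin{lemma}\label{lem:lanes}
Fix any graph sequence. Choose $j$, a window $W$ and a lane of $W$ uniformly. Given $(j,W)$, consider the total variation distance between the law of the lane's graphs and $\mu_W^{\otimes B}$. Its average over $(j,W)$ is at most $0.05$.
\end{lemma}
\begin{proof}
If $W$ has parts $W_1,\ldots,W_B$, the lane's graphs have law $\prod_i\mu_{W_i}$. Its relative entropy from $\mu_W^{\otimes B}$ is
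\[
\sum_iD(\mu_{W_i}\|\mu_W)=B\,H(\mu_W)-\sum_iH(\mu_{W_i}).
\]
Let $h_j$ be the average of $H(\mu_W)$ over the aligned intervals of length $\tau B^j$, so that $0\le h_j\le\binom n2$. The average of the display over $W$ is $B(h_j-h_{j-1})$. The average over $j$ telescopes and is at most $B\binom n2/J\le1/200$. Pinsker's and Jensen's inequalities finish the proof.
\end{proof}

\begin{proof}[Proof of \Cref{thm:delivery}]
Take $L$, $m$ and $B$ for cut rate $\alpha/2$. For large $C$, a header of $\Ceil{\log nm}$ bits fits next to the token. Put $\tau=T\Ceil{2n^2(n+5)/\alpha^2}$. In every epoch the nodes draw new lanes from the shared string and run a separate copy of the protocol of \Cref{lem:run} in each lane. The round identifies the lane, so the header identifies the token. An epoch of $T_1=\tau B^J$ rounds emits $T_1/(4L)$ tokens.

Condition on everything before an epoch. A window consists of $r\ge\tau/T$ periods. For a fixed cut $S$, the sum of $\nu(G_t,S)$ over one period lies in $[0,nT]$ and has conditional mean at least $\alpha T$. By the Azuma--Hoeffding inequality and a union bound over cuts, $\mu_W$ fails to have cut rate $\alpha/2$ with probability at most $2^ne^{-r\alpha^2/(2n^2)}\le0.01$. Since the model is oblivious, the lanes are independent of the graphs. By \Cref{lem:run,lem:lanes}, the expected fraction of the epoch's tokens that reach all nodes is at least $0.99\cdot0.96-0.05\ge0.9$.

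Apply Azuma--Hoeffding again, now over $e$ epochs. At least half of all tokens reach all nodes, except with probability $\exp(-0.32e)$. Taking $e=\Ceil{8Lg/T_1}+\Ceil{4\ln(1/\eps)}$ proves the theorem with $T_0=3T_1$. In an i.i.d.\ model no interleaving is needed, and an epoch is a single run of $T_1=B$ rounds.
\end{proof}

With several sources, different nodes may need very different amounts from each source. We avoid serving all of these needs separately by first completing the node that needs least.

\begin{proof}[Proof of \Cref{thm:main}]
Write $H_v=H(X|Y_v)$, let $u$ minimize $H_u$, and put $\delta'=\delta/(k+1)$. We apply \Cref{thm:delivery} in $k+1$ stages, each with error probability $\eps/(2k+2)$. In stage $i\le k$, the holder of $x_i$ emits hashes of $x_i$ for the time prescribed for
\[
g_i=\Ceil{\tfrac{2l}s\big(H(X_i|X_1,\ldots,X_{i-1},Y_u)+\delta'\big)}
\]
tokens. By \Cref{lem:sw}, node $u$ recovers $x_1,\ldots,x_k$ in turn. In the last stage $u$ keeps emitting hashes of $x$, and node $v$ decodes once it has $g=\Ceil{\frac{2l}s(H_v+\delta')}$ of them. For large $l$, the decoding errors have total probability at most $\eps/2$. The chain rule and $H_u\le H_v$ give
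\[
g+\sum_ig_i\le\tfrac{2l}s(2H_v+\delta)+k+1 .
\]
The additive terms do not depend on $l$, so for large $l$ they are absorbed by the term in $\delta$.
\end{proof}

\begin{corollary}\label{cor:klo}
Fix any sequence of connected undirected graphs on $n$ nodes, unknown to the nodes. With shared randomness and $O(\log n)$-bit packets, one node can broadcast any message of $g\log n$ bits in $O(g\log^3n)+2^{\poly(n)}$ rounds with probability at least $1-1/n$.
\end{corollary}
\begin{proof}
Use \Cref{thm:delivery} with $\alpha=T=1$ and $\eps=1/(2n)$ to deliver $g+2$ hashes of at least $\log n$ bits each. Some other message has the same hashes with probability at most $n^{-2}$.
\end{proof}

\section{The Cost of Headers in One-Way Networks}\label{sec:oneway}

With free headers, a receiver needs only the cuts between the sources and itself to be large, and the direction of the links plays no role. We now show that with short packets this is not enough, whatever code is used. Our examples are acyclic, so they lack both symmetry and a positive rate on all cuts. We do not decide whether either condition alone would suffice.

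For a network with designated receivers, let $\rho$ be the optimal number of \emph{rounds per sample}. This is the infimum of all $r$ for which every receiver can decode within $rl$ rounds, with error probability tending to zero as $l\to\infty$.

A \emph{$p$-sample} of $[m]$ contains each element independently with probability $p$. The next lemma concerns a relay that hears a $p$-sample of $m$ packets. Anything it says beyond what a somewhat denser sample would reveal must be paid for with information about \emph{which} packets it heard. The related bounds of~\cite{LO} have a square-root term. The denser sample, which plays the role of sprinkling in percolation~\cite{Gri}, makes our bound linear.

\begin{lemma}\label{lem:relay}
Let $K\ge32$, $0<p\le1/K$ and $0<\eta\le1$. Let $Z$ be a random sequence of $m$ packets of $s$ bits, $A$ a $p$-sample and $P$ a $Kp$-sample of $[m]$, all independent. Let $U$ be drawn from a kernel $W(\cdot\,|A,Z_A)$. Then
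\[
I(Z;U|P,Z_P)\le\kappa\,I(A;U|Z)+2\eta pm,
\]
where $\kappa=1+2(s+\log\eta^{-1})/\log K$.
\end{lemma}
\begin{proof}
Put $\lambda=Kp$, $a=1/K$ and $b=\eta p$. We imitate the relay using only $(P,Z_P)$. Select each position in $P$ with probability $a$, with its true packet. Select each other position with probability $b$, with a uniformly guessed packet. Apply $W$ to the selection, and call the resulting law $Q(\cdot\,|P,Z_P)$. Then
\begin{equation}\label{eq:var}
I(Z;U|P,Z_P)\le\E\log\frac{\Pr(U|Z)}{Q(U|P,Z_P)}.
\end{equation}
Keeping only the outcomes in which all guesses are right gives $Q(u|P,z_P)\ge\sum_AR(A|P)W(u|A,z_A)$. Here $R$ is a product over the positions $t$. Its factors for $t\in A$ and $t\notin A$ are $a$ and $1-a$ if $t\in P$, and $b2^{-s}$ and $1-b$ if $t\notin P$.

Fix $z$ and $u$ with $\Pr(u|z)>0$, and let $\pi$ be the posterior law of $A$. Write $q_t=\pi(t\in A\mid A\cap[t-1])$, and let $d(\cdot\|\cdot)$ be binary relative entropy. The relative entropy of $\pi$ from the prior is $D=\sum_t\E_\pi d(q_t\|p)$. Bayes' rule gives $\E_\pi\log W(u|A,z_A)=\log\Pr(u|z)+D$.

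Couple $P$ and $A$ one position at a time. First put $t$ in $P$ with probability $\lambda$. If $q_t\le\lambda/2$, put $t$ in $A$ with probability $q_t/\lambda$ when $t\in P$, and never when $t\notin P$. If $q_t>\lambda/2$, put $t$ in $A$ with probability $q_t$ in both cases. Then $P$ is a $\lambda$-sample and $A$ has law $\pi$. Let $\gamma(A|P)$ be the conditional law. By Jensen's inequality, $\log Q\ge\E_\gamma\log(RW/\gamma)$. Averaging over $P$ yields
\begin{equation}\label{eq:letter}
\E_P\log\frac{\Pr(u|z)}{Q(u|P,z_P)}\le\sum_t\E_\pi\phi(q_t)-D,
\end{equation}
where
\[
\phi(q)=\begin{cases}
\lambda d(\frac q\lambda\|a)+(1-\lambda)\log\frac1{1-b},&q\le\frac\lambda2,\\[2pt]
\lambda d(q\|a)+(1-\lambda)(d(q\|b)+qs),&q>\frac\lambda2.
\end{cases}
\]
We claim that $\phi(q)\le(1+\kappa)d(q\|p)+2b$.

Suppose that $q\le\lambda/2$. Both $\lambda d(q/\lambda\|a)$ and $d(q\|p)$ vanish at $q=p$, as do their first derivatives. In nats, their second derivatives on $(0,\lambda/2]$ are $\frac\lambda{q(\lambda-q)}\le\frac2q$ and $\frac1{q(1-q)}\ge\frac1q$. Hence $\phi(q)\le2d(q\|p)+2b$.

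Suppose that $q>\lambda/2$. Since $b\le p\le a$, we have $d(q\|a)\le d(q\|p)+2a$ and $d(q\|b)\le d(q\|p)+q\log\eta^{-1}$. Also $2\lambda a=2p\le q/8$. Therefore
\[
\phi(q)\le d(q\|p)+q\,(s+\log\eta^{-1}+1/8).
\]
The claim follows from $d(q\|p)\ge q\log\frac q{ep}\ge q\log\frac K{2e}\ge\frac q2\log K$.

So \eqref{eq:letter} is at most $\kappa D+2bm$. The average of $D$ over $(z,u)$ is $I(A;U|Z)$, and \eqref{eq:var} completes the proof.
\end{proof}

We apply this to the last two hops of a network, under a deterministic protocol with $N$ rounds. Sender $i$ transmits the sequence $Z_i$. Each relay listens to some of the senders and to nothing else, and each receiver listens to some of the relays. All these edges are active independently with probability $p$. Let $U_j$ be what a receiver gets from relay $j$.

\begin{lemma}\label{lem:layer}
Let $K,\eta,\kappa$ be as in \Cref{lem:relay}. There are numbers $\xi_{ij}\ge0$, which are zero unless $j$ listens to $i$ and satisfy $\sum_i\xi_{ij}\le pNs$, such that the following holds for every receiver. Let $\mathcal J$ be its set of relays and $S$ a set of senders. Let $Y$ determine $Z_{\bar S}$, with $(Y,Z)$ independent of the edges of the last two hops. Then
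\[
I(Z_S;U_{\mathcal J}|Y)\le|S|Np\,(Ks+2\eta|\mathcal J|)+\kappa\sum_{i\in S,\,j\in\mathcal J}\xi_{ij}.
\]
\end{lemma}
\begin{proof}
Let $A_{ij}$ be the set of rounds in which $j$ hears $i$, and put $\xi_{ij}=I(A_{ij};U_j|Z,(A_{i'j})_{i'<i})$. This number is the same for all receivers that listen to $j$. The sum over $i$ is at most the information that $U_j$ carries about the packets of $j$, which is at most $pNs$. The $A_{ij}$ are independent given $Z$, so
\[
I((A_{ij})_{i\in S};U_j|Z)\le\sum_{i\in S}\xi_{ij}.
\]
Now reveal one $Kp$-sample of the $|S|N$ packets of $Z_S$. This gives away at most $Kp|S|Ns$ bits. The $U_j$ are independent given $(Y,Z)$, so the remaining information is at most the sum of its values for the single relays. Bound each of these by \Cref{lem:relay}, conditionally on $Y$. What the relay hears from $\bar S$ is part of the kernel, and the kernel ignores senders to which the relay does not listen.
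\end{proof}

Consider first the \emph{two-hop network}. It has $k$ source nodes, of which the $i$-th holds only $x_i$, then $w$ relays without side information, and then any number of receivers. Each edge from a source to a relay, and from a relay to a receiver, is active independently with probability $1/w$. Every cut between a source and a receiver is crossed with probability at least $1-1/e$.

\begin{definition}
For a receiver $v$ and $S\subseteq[k]$, let $H_v(S)=H(X_S|X_{\bar S},Y_v)$. Let $H=\max_vH_v([k])$. Let $\Gamma$ be the least value of $\sum_ic_i$ over vectors $c$ with $c(S):=\sum_{i\in S}c_i\ge H_v(S)$ for all $S$ and all receivers $v$.
\end{definition}

In~\cite{HCAM} each receiver may use its own vector from its Slepian--Wolf region, which leads to $H$. The quantity $\Gamma$ asks for one vector that serves all receivers, and it can be as large as $kH$.

\begin{theorem}\label{thm:twohop}
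Let $w\ge k\ge32$ and $s\ge2\Ceil{\log(w+1)}$. For every joint distribution, the two-hop network has
\[
\max\Big\{\frac Hs,\frac{\Gamma\log(32w/k)}{39s^2}\Big\}\le\rho\le O\Big(\frac Hs+\frac{\Gamma\log w}{s^2}\Big).
\]
With free headers, $O(H/s)$ rounds per sample suffice.
\end{theorem}

The two bounds agree up to a factor $O(\log k)$, and up to a constant if $w\ge k^2$. For an extreme case, let $w=k$, let the $X_i$ be independent fair bits, and let receiver $i$ know all of them except $X_i$. Then $n=3k$, $H=1$ and $\Gamma=k$, so headers cost a factor $\Omega(n/s)$.

\begin{proof}
\emph{Lower bound.} By averaging, we may fix all randomness of the nodes. In $N$ rounds a receiver learns at most $Ns$ bits, which gives $\rho\ge H/s$. Next use \Cref{lem:layer} with $K=32w/k$, $\eta=1/k$ and $Y=(x_{\bar S},y_v)$. With Fano's inequality it gives, for all $v$ and $S$,
\[
lH_v(S)\le\sum_{i\in S}\Big(\frac{N(32s+2)}k+\kappa\sum_j\xi_{ij}\Big)+o(l).
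\]
The summands do not depend on $v$. Hence $l\Gamma\le N(32s+2+\kappa s)+o(l)$. Both $\log k$ and $\log K$ are at most $s$, so $\kappa\le5s/\log K$ and $32s+2+\kappa s\le39s^2/\log K$.

\emph{Upper bound.} We use sparse combinations with short headers, as in~\cite{JKFA}. Assume $\Gamma>0$, let $c$ attain $\Gamma$, and put $d=\lfloor s/(2\Ceil{\log(w+1)})\rfloor$. For $N$ rounds, divided into frames of $w$ rounds, each source sends fresh hashes of $\Ceil{s/2}$ bits. For each relay and frame, the shared string selects a set of sources by $d$ independent draws from the distribution $c/\Gamma$. From each selected source the relay takes the first packet it heard in that frame, if any, and it adds these packets modulo two. The header gives their positions in the frame, or marks them as absent, in at most $s/2$ bits. In the next $N$ rounds, the relay repeats each of its sums $w$ times.

Fix $v$ and $S$. Call a sum \emph{good} if $v$ receives it and it includes a packet from $S$ that no other relay heard. This has probability at least
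\[
\big(1-(1-c(S)/\Gamma)^d\big)\frac{(1-1/e)^2}e\ge\frac1{14}\min\Big\{1,\frac{d\,c(S)}\Gamma\Big\}.
\]
Let $N$ be the least multiple of $w$ that is at least $\frac{32l}s\max\{H,\Gamma/d\}$. There are $N$ sums, and the frames are i.i.d. So, with probability tending to one, the good sums contain at least $\frac{16}{15}l\min\{H,c(S)\}\ge\frac{16}{15}lH_v(S)$ bits.

The receiver looks for an $x'$ that fits all its sums and has $x'_S$ on the list $\mathcal L(x'_{\bar S},y_v)$ of \Cref{lem:sw} for every nonempty $S$. The true $x$ qualifies with probability tending to one. Suppose that $x'$ differs from $x$ exactly in the sources of $S$. Each good sum involves a hash function of such a source that occurs in no other sum. Hence $x'$ fits with probability at most $2^{-\frac{16}{15}lH_v(S)}$. If $H_v(S)>0$, a union bound over the list, with small $\delta$, excludes all such $x'$. If $H_v(S)=0$, the list contains no such $x'$. Thus $2N$ rounds suffice. With free headers we may take $d=k$ and use $\Gamma\le kH$.
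\end{proof}

A polynomial loss remains even without side information. The network below is a product version of the directed Steiner tree instances of Zosin and Khuller~\cite{ZK} and of Li and Laekhanukit~\cite{LL}. Those instances defeat routing. \Cref{lem:layer} lets us extend this to all codes.

\begin{theorem}\label{thm:single}
For infinitely many $n$ there is an acyclic $n$-node network with independently active edges, one source of fair bits and no side information, with the following properties. Every cut between the source and a receiver is crossed with probability at least $1-1/e$ per round. Yet $\rho=\Omega(n^{1/31}/s^2)$ for every packet size $s$.
\end{theorem}

If the receivers were told which edges had been active, the cut-set theorem of~\cite{Dana} would give $\rho=O(1/s)$.

\begin{proof}
Let $r\ge2$, $q=8^r$, $\beta=\sqrt{25/32}$ and $w=\Ceil{\beta^{-r}}$. A \emph{box} is a product of $r$ subsets of $[8]$, each of size one or two. There are $36^r$ boxes. Besides the source, the network has a sender and a receiver for each point of $[8]^r$, and $w$ relays for each box. Each sender hears the source with probability $1/q$. The relays of a box hear the senders in that box, and are heard by the receivers in it, with probability $p=1/(wq)$. Thus $n=O((36/\beta)^r)$.

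Fix a receiver $v$. The map $a\mapsto B(v,a)=\prod_i\{v_i,a_i\}$ is a bijection from points to the boxes that contain $v$. Route $1/q$ units through each sender $a$ and then evenly through the relays of $B(v,a)$. This is a unit flow with the edge probabilities as capacities. Each cut therefore has at least one active edge in expectation, and by independence it is crossed with probability at least $1-1/e$.

Let $P_1$ and $P_2$ be the binomial laws with $r$ trials and success probabilities $7/8$ and $7/16$. Call a Hamming distance $j$ \emph{near} if $P_1(j)\le P_2(j)$, and \emph{far} otherwise. Both $P_1(\text{near})$ and $P_2(\text{far})$ are at most
\[
\sum_j\sqrt{P_1(j)P_2(j)}=\Big(\sqrt{\tfrac{49}{128}}+\sqrt{\tfrac9{128}}\Big)^r=\beta^r .
\]
Consider a deterministic protocol with $N$ rounds. At most $\beta^rq$ senders are near $v$, so their transmissions $Y$ carry at most $\beta^rNs$ bits about $x$. Apply \Cref{lem:layer} to the far senders, with $K=32$ and $\eta=q^{-2}$, so that $\kappa\le s+3r$. Let $\xi_{aB}$ be the sum of $\xi_{aj}$ over the relays $j$ of $B$. Then $\sum_a\xi_{aB}\le Ns/q$, and $v$ learns at most
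\[
Ns\Big(\beta^r+\frac{32}w+\frac2q\Big)+\kappa\sum_{B\ni v}\ \sum_{a\in B\text{ far from }v}\xi_{aB}
\]
bits about $x$.

By symmetry, every point of a box $B$ is far from the same number $m_B$ of points of $B$. The average of the double sum over $v$ is therefore at most
\[
\frac{Ns}{q^2}\sum_Bm_B=\frac{Ns}{q^2}\sum_{v,a}\frac{m_{B(v,a)}}{|B(v,a)|}=Ns\,P_2(\text{far}).
\]
The last equality holds because, for uniform $a$, a uniform point of $B(v,a)$ differs from $v$ in each coordinate independently with probability $7/16$. Some receiver thus learns at most $Ns\beta^r(35+s+3r)$ bits. Since $\log(1/\beta)/\log(36/\beta)>1/31$, this is $O(Ns^2n^{-1/31})$. By Fano's inequality it must be at least $l-o(l)$.
\end{proof}

\end{document}
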